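\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\title{\bf Likelihood Equations of Degree $d$\\ Reduce to $O(d)$ Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{pr}[thm]{Problem}

\newcommand{\zz}{\mathbb{Z}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\DeclareMathOperator{\dlog}{dlog}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Huh, the estimator of a discrete model of maximum likelihood
degree one is a product of powers of linear forms in the data. We prove a
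structure theorem for every ML degree $d\ge1$. For an irreducible model and
generic data, the critical points arise from those of a variety with at most
$317(d-1)$ coordinates, by a monomial map, multiplication with such a product,
and extraction of $d$-th roots. The data enter the smaller problem through that
many linear statistics. The bound is independent of the dimension and the number
of states. It is optimal up to the constant factor: for each $d\ge2$ some variety
requires $2d+3$ statistics.
\end{abstract}

\section{Introduction}

Let $X$ be an irreducible closed subvariety of the torus $(\cc^*)^m$. Its
{\em maximum likelihood (ML) degree} is the number of critical points of
$\sum_i u_i\log p_i$ on the smooth locus of $X$, for generic data $u$. A
statistical model with $m$ states gives such a variety inside the hyperplane
$\sum p_i=1$. The ML degree was introduced in \cite{CHKS} and by Ho\c sten,
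Khetan and Sturmfels \cite{HKS}, who asked which models have ML degree one.

Huh \cite{Huh} answered this question, building on Kapranov \cite{Kap}. The ML
degree is one exactly when the critical point is given by a {\em Horn map}
\begin{equation}\label{horn}
\Psi_i(u)\;=\;c_i\prod_j(\beta_{j1}u_1+\cdots+\beta_{jm}u_m)^{\beta_{ji}},
\qquad i=1,\ldots,m,
\end{equation}
where $c_i\in\cc^*$ and $(\beta_{ji})$ is an integer matrix with zero column sums.
A version for the probability simplex appears in \cite{DMS}. Larger ML degrees
have been determined for particular families, such as matrices of rank two
\cite{RW} and Grassmannians of lines \cite{Fri}. This paper asks what the number
$d$ of solutions, by itself, says about the likelihood equations.

Here is a model of ML degree two with any number of states. Divide the states
into three groups $g=0,1,2$, and require only that the probabilities of the
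groups form a geometric progression. Let $U_g$ be the total count in group $g$,
and put $A=U_1+2U_2$ and $A'=2U_0+U_1$. At a critical point, a state $i$ in
group $g$ has probability
$$p_i=\frac{u_i}{U_g}\cdot\frac{t^g}{1+t+t^2},
\qquad\hbox{where}\quad 2A't^2+(A'-A)t-2A=0 .$$
The first factor is a Horn map. The second solves a small likelihood problem,
which sees the data only through $A$ and $A'$. Our main result says that, up to
taking roots, every model decomposes in this way.

\begin{thm}\label{main}
Let $X\subset(\cc^*)^m$ be an irreducible variety of ML degree $d\ge1$. There
exist a Horn map $\Psi$, an integer $r\times m$ matrix $B$ of rank
$$r\;\le\;317\,(d-1),$$
and an irreducible variety $Z\subset(\cc^*)^r$ whose ML degree $d'$ divides $d$,
with the following property. For generic $u$, the equations
\begin{equation}\label{core}
p_i^{\,d}\;=\;\Psi_i(u)\cdot q_1^{B_{1i}}\cdots q_r^{B_{ri}},\qquad i=1,\ldots,m,
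\end{equation}
define a $(d/d')$-to-one map from the critical points $p$ of $X$ for the data $u$
onto the critical points $q$ of $Z$ for the data $Bu$. For every $d\ge2$ there is
a variety $X$ for which any such representation has $r\ge2d+3$.
\end{thm}

We call $Z$ the {\em core} of $X$. For $d=1$ it is a point, and (\ref{core}) is
Huh's formula. The variety $X$ may have arbitrary singularities. The exponent $d$
accounts for examples such as the curve $p_1^2+p_2^2=1$, which has ML degree four
and becomes a line after squaring \cite[Example 9]{Huh}. We know of no published
bound on $r$ in terms of $d$, even for $d=2$.

The plan of the paper is this. Section 2 constructs the core and identifies $r$
with the rank of a hyperplane arrangement in the space of data. Over each of
these hyperplanes the likelihood equations break into systems of smaller degree.
Section 3 studies the arrangement by intersection theory on a surface. Section 4
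proves weighted inequalities of Sylvester--Gallai type. In Section 5 these tools
produce a hyperplane on which little rank is lost, and the bound follows by
induction. Section 6 contains the lower bound and some consequences.

\section{The ML Rank of a Variety}

Let $\mathcal I_X\subset X_{reg}\times\cc^m$ be the set of pairs $(p,u)$ such that
$p$ is critical for $u$. It is a vector bundle over $X_{reg}$, irreducible of
dimension $m$, and the ML degree is the degree of its projection to $\cc^m$. On
$\mathcal I_X$ we have the identity of one-forms
\begin{equation}\label{lag}
u_1\dlog p_1+\cdots+u_m\dlog p_m\;=\;0 .
\end{equation}
This identity characterizes $\mathcal I_X$; compare \cite[Lemma 15]{Huh}.

\begin{prop}\label{recog}
Let $(p,u)$ be a rational map from an irreducible variety to
$(\cc^*)^m\times\cc^m$ which satisfies {\rm(\ref{lag})}, with $u$ dominant. If $X$
is the closure of the image of $p$, then $(p,u)$ maps dominantly to $\mathcal I_X$.
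\end{prop}

\begin{proof}
The map $p$ is generically a submersion onto $X$. Hence (\ref{lag}) says that a
general point is sent into $\mathcal I_X$. The image has dimension at least $m$.
\end{proof}

For the induction we need a slightly more general object. Let
$K=\cc(\pp^{m-1})$ be the field of rational functions of degree zero in $u$, and
write $p^a=\prod p_i^{a_i}$.

\begin{df}
A {\em likelihood cover} of degree $d$ is a field extension $L/K$ of degree $d$
with elements $p_1,\ldots,p_m\in L^*$ that satisfy (\ref{lag}). Its {\em rank} is
$$r\;=\;m-\rank\,\{a\in\zz^m : p^a\in K\}.$$
The {\em ML rank} of a variety $X$ of positive ML degree is the rank of the cover
given by the projectivization of $\mathcal I_X$.
\end{df}

We regard exponent vectors $a$ as integer points in the space of data. The
identity (\ref{lag}) is then independent of the choice of a basis of $\zz^m$. Most
of the paper is devoted to the following statement.

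\begin{thm}\label{bound}
A likelihood cover of degree $d$ has rank at most $317(d-1)$.
\end{thm}

Fix a likelihood cover, and let $\pi:Y\to\pp^{m-1}$ be the normalization in $L$.
For a prime divisor $E\subset Y$, let $e_E$ be its ramification index, $f_E$ its
degree over $\pi(E)$, and $n_E=e_Ef_E$. The numbers $n_E$ over a given
hypersurface sum to $d$.

Taking the residue of (\ref{lag}) along $E$ shows that $\sum_i\ord_E(p_i)u_i$
vanishes on $\pi(E)$. This is the argument of Horn and Kapranov \cite{Kap}. All
zeros and poles of the $p_i$ therefore lie over rational hyperplanes. If $E$ lies
over the hyperplane defined by a primitive integer form $\ell$, then
$$\ord_E(p^a)=e_E\,\nu_E\,\ell(a)\qquad\hbox{for some $\nu_E$ with }e_E\nu_E\in\zz .$$
The norm $N_{L/K}(p^a)$ has order $(\sum_En_E\nu_E)\,\ell(a)$ along that
hyperplane, and it has degree zero. Hence $N_{L/K}(p)$ is a Horn map. Horn maps
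satisfy (\ref{lag}), because the linear forms in (\ref{horn}) sum to zero. So the
functions
$$y_i\;=\;p_i^{\,d}/N_{L/K}(p_i)$$
also satisfy (\ref{lag}), and they have norm one.

We call a hyperplane {\em split} if the numbers $\nu_E$ over it are not all equal.
Let $H_1,\ldots,H_N$ be the split hyperplanes. The zeros and poles of $y^a$ lie
over these, and for $E$ over $H_i$ we can write
\begin{equation}\label{sigma}
\ord_E(y^a)=e_E\,\sigma_i(E)\,b_i(a),\quad\;
\sum_En_E\sigma_i(E)=0,\quad\;\sum_En_E\sigma_i(E)^2=d .
\end{equation}
Here $b_i$ is a real linear form defining $H_i$, scaled to make the last equation
true. If $p^a\in K$ then $y^a=1$, so all $b_i(a)$ vanish. If all $b_i(a)$ vanish
then $y^a$ is constant, so $p^{da}\in K$. We conclude that
\begin{equation}\label{span}
r\;=\;\dim{\rm span}(b_1,\ldots,b_N).
\end{equation}

\begin{alg}\label{algo} (Computing the core) \rm\hfill\break
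{\sl Input:} An irreducible variety $X\subset(\cc^*)^m$ of ML degree $d\ge1$.\\
{\sl Output:} A representation (\ref{core}) in which $r$ is the ML rank of $X$.
\smallskip\\
{\sl Step 1:} Compute $N_{L/K}(p_i)$, the product of the $i$-th coordinates of the
$d$ critical points, and form the $y_i$.\\
{\sl Step 2:} Factor the denominators in the characteristic polynomials of the
$y_i$. Let the rows of $B$ be a basis for the lattice of all integer forms in the
span of these factors.\\
{\sl Step 3:} Choose an integer right inverse $C$ of $B$, and define
$q\in(L^*)^r$ by $q^n=y^{Cn}$ for $n\in\zz^r$. Let $Z$ be the closure of the image
of $q$.\\
{\sl Step 4:} Define $\Psi$ by $\Psi^a=y^{a-CBa}N_{L/K}(p^a)$ for $a\in\zz^m$.
\end{alg}

\begin{proof}[Proof of correctness]
By (\ref{sigma}), the factors in Step 2 define the split hyperplanes. Since
$a-CBa\in\ker B$, the function $y^{a-CBa}$ is constant. Thus $\Psi$ is a Horn map
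and (\ref{core}) holds in $L$. The identity (\ref{lag}) for $y$ reads
$\sum_j(Bu)_j\dlog q_j=0$. By Proposition \ref{recog}, $(q,Bu)$ maps
$\mathcal I_X$ dominantly to $\mathcal I_Z$. Hence $q$ generates an extension of
degree $d'$ of $\cc(Bu)$. The field $\cc(u)$ is purely transcendental over
$\cc(Bu)$, so $q$ also has degree $d'$ over $\cc(u)$. Therefore $d'$ divides $d$,
and each conjugate of $q$ comes from $d/d'$ conjugates of $p$.
\end{proof}

\begin{rem}\label{minimal}
No representation (\ref{core}) has $r$ smaller than the ML rank, since it makes
$p^{da}$ rational for all integer vectors $a\in\ker B$. Conversely, take any $Z$
of ML degree $d'\ge1$, any surjective $B:\zz^m\to\zz^r$ and any Horn map. By
Proposition \ref{recog}, the right side of (\ref{core}) parametrizes a variety of
ML degree~$d'$.
\end{rem}

Our induction restricts the data to a hyperplane. For linear models, such
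restrictions were studied in \cite{DGS}.

\begin{prop}\label{restrict}
Let $E$ lie over a split hyperplane $H$. The functions $y^a|_E$ for
$a\in H\cap\zz^m$ make $\cc(E)/\cc(H)$ a likelihood cover of degree $f_E$.
\end{prop}

\begin{proof}
Choose the basis so that $H=\{u_1=0\}$. By (\ref{sigma}), the functions
$y_2,\ldots,y_m$ are units along $E$. The form $(u_1/u_2)\dlog y_1$ is regular at
the generic point of $E$ and restricts to zero on $E$. Now restrict (\ref{lag}).
\end{proof}

For $a\in H\cap\zz^m$, the characteristic polynomial of $y^a$ over $K$ can be
restricted to $H$. Its roots there are the conjugates of the functions $y^a|_E$,
each repeated $e_E$ times.

\section{Intersection Numbers}

In this section $m\ge3$. A {\em pencil} is a maximal set
$P\subset\{1,\ldots,N\}$ such that the forms $b_i$, $i\in P$, span a space of
dimension two. Any two indices $i\ne j$ lie in a unique pencil $P_{ij}$.
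Multiplicity along the subspace $W_P=\bigcap_{i\in P}H_i$ is a valuation on $K$.
We extend it to an algebraic closure and call it the {\em order along $W_P$}. On
$\rr^d$ we use the inner product $\ip\varphi\psi=\frac1d\sum\varphi_\alpha\psi_\alpha$
and its norm $\|\cdot\|$.

Let $\Pi\subset\pp^{m-1}$ be a very general plane. By Bertini's theorems,
$S=\pi^{-1}(\Pi)$ is an irreducible normal surface, and each divisor $E$ over a
split hyperplane cuts it in an irreducible curve with the same $e_E$ and $f_E$. Put
$$D_i=\sum_{\pi(E)=H_i}\sigma_i(E)\,e_E\,(E\cap S),\qquad\hbox{so that}\quad
{\rm div}(y^a|_S)=\sum_ib_i(a)D_i .$$

We use Mumford's intersection product on normal projective surfaces
\cite[\S II(b)]{Mum}. A Weil divisor is pulled back under a birational morphism by
adding to its strict transform the combination of exceptional curves that makes it
orthogonal to all of them. Pullback preserves products and divisors of functions.
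The product of two distinct curves is a sum of nonnegative local terms, and these
agree with the usual ones for a divisor that is locally principal. The Hodge index
theorem holds, as one sees on a resolution. {\em On $S$ and its modifications we
divide all intersection numbers by $d$.}

\begin{prop}\label{surface}
{\rm(a)} The matrix $(D_i\cdot D_j)$ is negative semidefinite. It satisfies
$\sum_j(D_i\cdot D_j)\,b_j=0$, and $|D_i\cdot D_j|\le1$ for $i\ne j$.

{\rm(b)} There are vectors $\varphi_{i,P}\in\rr^d$, for all pencils $P$ and
$i\in P$, such that the entries of $\sum_{i\in P}b_i(a)\varphi_{i,P}$ are the
orders along $W_P$ of the $d$ conjugates of $y^a$. They satisfy
$\|\varphi_{i,P}\|\le1$ and
\begin{equation}\label{budget}
\sum_{P\ni i}\bigl(1-\|\varphi_{i,P}\|\bigr)\;\le\;\kappa_i,
\qquad\hbox{where}\quad\kappa_i:=1-D_i\cdot D_i\;\ge\;1 .
\end{equation}
\end{prop}

\begin{proof}
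Consider a normal surface that is finite of degree $d$ over a smooth projective
surface. For a curve $A$ in the base and a function $\varphi$ on the curves $C$
over $A$, put $A(\varphi)=\sum\varphi(C)e_CC$. We view $\varphi$ as a vector in
$\rr^d$ by repeating each value $n_C$ times. Fix $C$ over $A$, and let $C'$ range
over the curves above $A'$. By the projection formula, the numbers
$e_Ce_{C'}\,C\cdot C'$ sum to $(n_C/d)(A\cdot A')$. They are nonnegative when
$C\ne C'$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
|A(\varphi)\cdot A'(\psi)|\;\le\;(A\cdot A')\,\|\varphi\|\,\|\psi\|
\qquad\hbox{for }A\ne A'.
\end{equation}
For $A=A'$, the inequality $2\varphi(C)\varphi(C')\le\varphi(C)^2+\varphi(C')^2$ gives
\begin{equation}\label{self}
A(\varphi)\cdot A(\varphi)\;\le\;(A\cdot A)\,\|\varphi\|^2 .
\end{equation}

By (\ref{sigma}), each $D_i$ is orthogonal to the preimage of a line. So (a)
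follows from the Hodge index theorem, the numerical triviality of principal
divisors, and (\ref{cs}).

For (b), blow up all points $W_P\cap\Pi$, and let $S'$ be the normalization of the
result in $\cc(S)$. Write $\Gamma_P$ for the exceptional curves and $A_i$ for the
strict transform of $H_i\cap\Pi$. We define $\varphi_{i,P}$ by writing the pullback
of $D_i$ to $S'$ as
$$A_i(\sigma_i)+\sum_{P\ni i}\Gamma_P(\varphi_{i,P}).$$
Pulling back ${\rm div}(y^a|_S)$ shows that $\sum_{i\in P}b_i(a)\varphi_{i,P}$
lists the orders along $\Gamma_P$ of the conjugates of $y^a|_S$. These are read
off from the Newton polygon of the characteristic polynomial. As $\Pi$ is very
general, its coefficients have the same orders along $\Gamma_P$ as along $W_P$.
This proves the first assertion.

The pullback of $D_i$ is orthogonal to $\Gamma_P(\varphi)$, where
$\varphi=\varphi_{i,P}$. By (\ref{self}) and (\ref{cs}),
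$$\|\varphi\|^2\;\le\;-\Gamma_P(\varphi)^2\;=\;A_i(\sigma_i)\cdot\Gamma_P(\varphi)
\;\le\;\|\varphi\| .$$
Hence $\|\varphi\|\le1$. Finally, $A_i^2=1-\#\{P:i\in P\}$, and therefore
$$D_i\cdot D_i=A_i(\sigma_i)^2+\sum_{P\ni i}A_i(\sigma_i)\cdot\Gamma_P(\varphi_{i,P})
\;\le\;1-\sum_{P\ni i}\bigl(1-\|\varphi_{i,P}\|\bigr).\qedhere$$
\end{proof}

The next two results compare these numbers with the restriction of the cover to a
split hyperplane. In general, the order of a function along $W_P$ can jump under
restriction. The identity (\ref{lag}) prevents this.

\begin{prop}\label{rigid}
Let $h\in P$ and $a\in H_h\cap\zz^m$. Restricting the characteristic polynomial of
$y^a$ to $H_h$ does not change the multiset of orders along $W_P$ of its roots.
\end{prop}

\begin{proof}
Differentiating $\sum_iu_i\,\partial_j\log y_i=0$ shows that the matrix
$(\partial_j\log y_i)$ is symmetric. In other words,
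$\partial_{a'}\log y^a=\partial_a\log y^{a'}$ for all $a,a'$.

Choose rational linear coordinates $\ell,\tau,v_3,\ldots,v_m$ on $\cc^m$ such that
$H_h=\{\ell=0\}$ and $W_P=\{\ell=\tau=0\}$, and such that
$\partial/\partial\ell=\partial_{a'}$ for an integer vector $a'$. As $a\in H_h$, we
have $\partial_a=\lambda\,\partial/\partial\tau+\partial'$, where $\lambda$ is a
constant and $\partial'$ involves only the $v_j$. In the coordinates
$s=\ell/\tau,\,\tau,\,v$, the symmetry multiplied by $\ell$ becomes
$$s\partial_s\log y^a\;=\;
s\,\bigl(\lambda\tau\partial_\tau-\lambda s\partial_s+\tau\partial'\bigr)\log y^{a'} .$$
For each conjugate of $y$, take the Puiseux expansions $y^a=\tau^ng+\cdots$ and
$y^{a'}=\tau^{n'}g'+\cdots$, where $g$ and $g'$ are algebraic over $\cc(s,v)$. The
terms of order zero in $\tau$ give
$$s\partial_sg/g\;=\;\lambda s\,(n'-s\partial_sg'/g').$$
Now expand in $s$. The constant term on the left is the order of $g$ at $s=0$, and
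the constant term on the right is zero. So $g$ has order zero.

Each coefficient of the characteristic polynomial is a polynomial divided by a
product of forms $b_i$ with $i\ne h$. Setting $s=0$ can therefore only raise its
order in $\tau$, and does so only if its leading term vanishes at $s=0$. At a
vertex of the Newton polygon, this leading term is, up to sign, a product of
leading terms $\tau^ng$ of conjugates. It does not vanish at $s=0$. Hence the
Newton polygon is unchanged.
\end{proof}

\begin{prop}\label{trace}
For $a,a'\in\zz^m$, the following two-forms on $\cc^m$ are equal:
$$\frac1d\,{\rm Tr}_{L/K}\bigl(\dlog y^a\wedge\dlog y^{a'}\bigr)\;=\;
\sum_{i,j}(D_i\cdot D_j)\,b_i(a)\,b_j(a')\,\dlog b_i\wedge\dlog b_j .$$
\end{prop}

\begin{proof}
Call the left side $\Omega$. Let $H=\{\ell=0\}$ be any irreducible hypersurface.
Expand the conjugates of $y^a$ and $y^{a'}$ in Puiseux series in $\ell$, with
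leading terms $\ell^{n_\alpha}g_\alpha$ and $\ell^{n'_\alpha}g'_\alpha$. Then
\begin{equation}\label{puiseux}
\Omega=\frac1d\sum_{\alpha=1}^d(n_\alpha\dlog\ell+\dlog g_\alpha)\wedge
(n'_\alpha\dlog\ell+\dlog g'_\alpha)+\cdots .
\end{equation}
In the basis given by $\dlog\ell$ and coordinates along $H$, the omitted terms have
positive order in $\ell$. Only integer orders occur, since $\Omega$ is rational. So
these terms are regular and restrict to zero on $H$. Thus $\Omega$ has at most a
logarithmic pole along $H$, with residue
$\frac1d\sum(n_\alpha\dlog g'_\alpha-n'_\alpha\dlog g_\alpha)$.

This residue is zero unless $H=H_i$ is split. In that case put
$a''=b_i(a)a'-b_i(a')a$. This is a real multiple of an integer vector in $H_i$, and
we interpret $\dlog y^{a''}$ by linearity. By (\ref{sigma}), the residue equals
$$\frac1d\sum_{\pi(E)=H_i}e_E\,\sigma_i(E)\,\dlog N_{E/H_i}\bigl(y^{a''}|_E\bigr).$$
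Each norm has its zeros and poles on the subspaces $W_P$ with $i\in P$. Its order
along $W_P$ can be computed on the line $H_i\cap\Pi$. It is the intersection number
of ${\rm div}(y^{a''}|_S)$ with $E\cap S$ over the point $W_P\cap\Pi$, before
division by $d$. Hence the residue is
$\sum_{j\ne i}(D_i\cdot D_j)\,b_j(a'')\dlog b_j$.

The right side of the asserted identity has the same residues. The difference is
therefore a polynomial two-form on $\cc^m$. It is invariant under scaling, so it
is zero.
\end{proof}

\section{Weighted Vector Configurations}

Unit vectors $\theta_i$ with weights $w_i\ge0$ in a Euclidean space are
{\em isotropic} if
$$\sum_iw_i\ip{\theta_i}{\theta}^2=1\qquad\hbox{for every unit vector }\theta .$$
The weights then sum to the dimension, and those of the vectors in a subspace sum
to at most the dimension of that subspace. We shall combine isotropy with the fact
that unit vectors in a plane, with weights $x_i\ge0$, satisfy
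\begin{equation}\label{plane}
\sum_{i,j}x_ix_j\ip{\theta_i}{\theta_j}^2\;\ge\;\frac12\Bigl(\sum_ix_i\Bigr)^2 .
\end{equation}
This is the inequality ${\rm tr}(G^2)\ge{\rm tr}(G)^2/\rank(G)$ for
$G=\sum x_i\theta_i\otimes\theta_i$. In particular, for three unit vectors in a
plane, the three squared inner products sum to at least $3/4$.

The method of rescaling a configuration and then counting second moments comes
from the work of Barak, Dvir, Saraf, Wigderson and Yehudayoff on Sylvester--Gallai
theorems \cite{BDWY,DSW}. A related inequality for weighted arrangements is due to
de Borbon and Panov \cite{BP}. The first assertion below is Lewis's theorem
\cite{Lew}, and the iteration in its proof is that of Cohen and Peng \cite{CP}.

\begin{prop}\label{lewis}
Let $b_1,\ldots,b_N$ be linear forms on a real vector space $V$. Their span has an
inner product for which the vectors $b_i/|b_i|$ with weights $w_i=|b_i|$ are
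isotropic (zero forms being omitted). For any subspace $V'\subset V$, the span of
the restricted forms has such an inner product with weights $w'_i\le w_i$.
\end{prop}

\begin{proof}
We may assume that the $b_i$ have no common kernel. For a positive definite
quadratic form $Q$ on $V$, let $|\cdot|_Q$ be the dual norm and put
$\Phi(Q)=\sum b_i^2/|b_i|_Q$. We seek a fixed point of $\Phi$. This map is
continuous and order preserving, and $\Phi(\lambda Q)=\sqrt\lambda\,\Phi(Q)$. So a
small multiple of any form satisfies $Q\le\Phi(Q)$, and a large multiple satisfies
$Q\ge\Phi(Q)$. Starting from any form with $Q\le\Phi(Q)$, the iterates increase,
stay bounded, and converge to a fixed point.

Now let $Q$ be a fixed point. Restriction to $V'$ does not increase dual norms, so
$Q|_{V'}\le\Phi'(Q|_{V'})$ for the map $\Phi'$ of the restricted forms. Iteration
gives a fixed point $Q'\ge Q|_{V'}$, and hence $w_i'\le w_i$.
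\end{proof}

\begin{prop}\label{stress}
Let $\eta_c$ be finitely many unit vectors in a plane, with weights $\mu_c>0$. Let
$M$ be a symmetric matrix such that $|M_{cc'}|\le2\mu_c\mu_{c'}$ for $c\ne c'$, and
$\sum_{c'}M_{cc'}\,\eta_c\wedge\eta_{c'}=0$ for all $c$. Then
$$\sum_{c\ne c'}|M_{cc'}|\;\le\;26\,W,\qquad\hbox{where}\quad
W=\sum_{c\ne c'}\mu_c\mu_{c'}\ip{\eta_c}{\eta_{c'}}^2 .$$
\end{prop}

\begin{proof}
All sums are over ordered tuples of distinct indices. Let $\mu_1$ be the largest
weight and $\mu$ the total weight. Let $R$ be the sum of $\mu_c\mu_{c'}$ over pairs
not containing $1$, and let $T$ be the sum of $\mu_c\mu_{c'}\mu_{c''}$ over all
triples. Separating the triples that contain $1$, we get
$T\ge3\mu_1R+(\mu-3\mu_1)R=\mu R$. The bound for three vectors in a plane gives
$\frac34T\le3\mu W$. Hence $R\le4W$, and the pairs not containing $1$ contribute at
most $8W$ to $\sum|M_{cc'}|$.

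For $c\ne1$, use $1\le\ip{\eta_c}{\eta_1}^2+|\eta_c\wedge\eta_1|$ and the relation in
row $c$ to obtain
$$|M_{c1}|\;\le\;2\mu_c\mu_1\ip{\eta_c}{\eta_1}^2+\sum_{c'\ne1,c}|M_{cc'}| .$$
So the pairs containing $1$ contribute at most $2W+16W$.
\end{proof}

The last result of this section will select the hyperplane for the induction. Each
index distributes a bounded amount among its pencils. The claim is that an average
index receives a bounded amount, however large the pencils are.

\begin{prop}\label{incidence}
Let $\theta_1,\ldots,\theta_N$ be pairwise non-parallel unit vectors, isotropic
with weights $w_i>0$. Suppose that numbers $0\le\gamma(i,P)\le w_i$ are given for
all pencils $P$ and $i\in P$, with $\sum_{P\ni i}\gamma(i,P)\le A$ for every $i$.
Then
$$\frac1N\sum_{h=1}^N\sum_{i\ne h}\gamma(i,P_{ih})\;\le\;2A+\sqrt{12(A+1)} .$$
\end{prop}

\begin{proof}
Put $\gamma(P)=\sum_{i\in P}\gamma(i,P)$. The double sum is
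$\sum_P(|P|-1)\gamma(P)$. Pencils with at most three elements contribute at most
$2AN$.

For the others we introduce a second system of weights. The convex hull
$\mathcal B$ of the indicator vectors of bases among the $\theta_i$ is defined by
$\rho\ge0$ and $\sum_{i\in F}\rho_i\le\rank F$ for all $F$, with equality for the
whole set \cite{Edm}. It contains $w$. Let $\rho\in\mathcal B$ maximize
$\sum\log\rho_i$; this is the lexicographically optimal base of Fujishige
\cite{Fuj}. Differentiating in the direction of $w$ gives
\begin{equation}\label{opt}
\sum_iw_i/\rho_i\;\le\;N .
\end{equation}

Let $\rho_P=\max_{i\in P}\rho_i$. We claim that at most one element of $P$ has a
smaller value. Suppose that $i,j,l\in P$ are distinct and $\rho_i,\rho_j<\rho_l$.
Moving weight from $l$ to $i$ would increase $\sum\log\rho_i$. So some set containing
$i$ but not $l$ is tight, meaning that its inequality is an equality. The same
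holds for $j$. By submodularity, the union $F$ of these two sets is tight. But
$F\cup\{l\}$ has the same rank as $F$ and larger weight, a contradiction.

By Barthe's theorem \cite{Bar}, every $\rho'$ in the relative interior of
$\mathcal B$ is the weight vector of an isotropic configuration $\theta'_i$,
obtained by changing the inner product and rescaling the $\theta_i$. Then
$\sum_{i,j}\rho'_j\ip{\theta'_i}{\theta'_j}^2=N$. If $|P|\ge4$, take $n=|P|-1$
elements of $P$ with $\rho_i=\rho_P$. By (\ref{plane}), the sum of
$\ip{\theta'_i}{\theta'_j}^2$ over their ordered pairs $i\ne j$ is at least
$n^2/2-n\ge n^2/6$. Different pencils have no pair in common. Letting $\rho'$ tend
to $\rho$, we obtain
\begin{equation}\label{first}
\sum_{|P|\ge4}(|P|-1)^2\rho_P\;\le\;6N .
\end{equation}

In the original inner product, (\ref{plane}) gives
$$\gamma(P)^2\;\le\;2\sum_{i\in P}w_i\Bigl(\gamma(i,P)+
\sum_{j\in P\setminus i}w_j\ip{\theta_i}{\theta_j}^2\Bigr).$$
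Divide by $\rho_P\ge\rho_i$ and sum over $P$. By isotropy and (\ref{opt}),
\begin{equation}\label{second}
\sum_P\gamma(P)^2/\rho_P\;\le\;2(A+1)N .
\end{equation}
By (\ref{first}), (\ref{second}) and the Cauchy--Schwarz inequality, the pencils with
$|P|\ge4$ contribute at most $\sqrt{12(A+1)}\,N$.
\end{proof}

\section{The Linear Bound}

When we restrict to a split hyperplane, some irrational monomials $y^a$ become
rational on every component. We must bound the number of independent monomials
lost in this way. If there are many, the Hodge index theorem forces most of their
zeros and poles to disappear under the restriction. Proposition \ref{incidence}
provides a hyperplane on which few can disappear.

\begin{proof}[Proof of Theorem \ref{bound}]
We use induction on $d$. The rank is zero if $d=1$ or $N=0$, and it is always at
most $m$. So we may assume $d\ge2$, $N\ge1$ and $m\ge3$.

\medskip\noindent{\sl Step 1: Choice of the hyperplane.}
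By Proposition \ref{lewis}, write $b_i=w_i\theta_i$ with an isotropic
configuration. Number the hyperplanes so that $w_1\le\cdots\le w_N$. Say that $j$
is {\em shadowed} in a pencil $P\ni j$ if some $i\in P$ with $i>j$ has
$\ip{\theta_i}{\theta_j}^2\ge1/4$. Define
\begin{align*}
\gamma_1(j,P)&=\min(w_j,\,26/\kappa_j)\cdot(1-\|\varphi_{j,P}\|),\\
\gamma_2(j,P)&=w_j\ \hbox{ if $j$ is shadowed in $P$, \ and $0$ otherwise.}
\end{align*}
By (\ref{budget}) we have $\sum_P\gamma_1(j,P)\le26$. Also
$\sum_P\gamma_2(j,P)\le4\sum_iw_i\ip{\theta_i}{\theta_j}^2=4$. The bound in
Proposition \ref{incidence} is $70$ for $A=26$, and less than $16$ for $A=4$. Hence
there is an index $h$ with
\begin{equation}\label{choice}
\Lambda_1+2\Lambda_2\le102,\qquad\hbox{where}\quad
\Lambda_n=\sum_{j\ne h}\gamma_n(j,P_{jh}).
\end{equation}

Let $k\ge2$ be the number of divisors $E$ over $H_h$. Let $\mathcal A$ be the
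lattice of all $a\in H_h\cap\zz^m$ such that $y^a|_E\in\cc(H_h)$ for each of these
$E$. Let $t$ be the dimension of the span of the restrictions of the $b_i$ to
$V'=\mathcal A\otimes\rr$. By Proposition \ref{restrict} and induction, the
codimension of $V'$ in $\rr^m$ is at most $1+317\sum_E(f_E-1)$. So (\ref{span}) gives
$$r\;\le\;t+1+317(d-k).$$
Since $k\ge2$, it suffices to prove that
\begin{equation}\label{goal}
t\;\le\;104(k-1)+212 .
\end{equation}

\medskip\noindent{\sl Step 2: The restricted functions.}
A {\em class} is a set $c=P\setminus\{h\}$, where $P$ is a pencil containing $h$
whose forms do not all vanish on $V'$. Since $b_h$ vanishes on $V'$, the forms in
a class restrict to nonzero proportional forms on $V'$. Apply the second part of
Proposition \ref{lewis} to $V'$. We obtain unit vectors $\eta_c$ and signs
$\epsilon_i$ such that $b_i|_{V'}=\epsilon_iw'_i\eta_c$ for $i\in c$, with
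$0<w_i'\le w_i$. Put
$$\mu_c=\sum_{i\in c}w'_i,\qquad D_c=\sum_{i\in c}\epsilon_iw'_iD_i .$$
The vectors $\eta_c$ with weights $\mu_c$ are isotropic, so
\begin{equation}\label{iso}
\sum_c\mu_c\;=\;\sum_{c,c'}\mu_c\mu_{c'}\ip{\eta_c}{\eta_{c'}}^2\;=\;t .
\end{equation}

Let $\ell_c$ be a linear form on $H_h$ that defines $W_P$. For $a\in\mathcal A$, the
rational function $y^a|_E$ has its zeros and poles on the subspaces $W_P$ with
$h\in P$. Its order along $W_P$ is linear in $a$. This order is zero if $b_i(a)=0$
for all $i\in P$, because $y^a$ is then a unit over the generic point of $W_P$.
Therefore
\begin{equation}\label{restricted}
y^a|_E\;=\;{\rm const}\cdot\prod_c\ell_c^{\,z_c(E)\,\eta_c(a)}
\end{equation}
for real numbers $z_c(E)$ independent of $a$. View $z_c$ as a vector in $\rr^d$ by
repeating $z_c(E)$ exactly $n_E$ times. Its entries sum to zero, since $y^a$ has
norm one. So the $z_c$ span a space of dimension at most $k-1$. Propositions
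\ref{surface}(b) and \ref{rigid}, applied to any $a\in\mathcal A$ with
$\eta_c(a)\ne0$, show that
\begin{equation}\label{znorm}
\|z_c\|\;=\;\Bigl\|\sum_{i\in c}\epsilon_iw'_i\,\varphi_{i,P}\Bigr\|\;\le\;\mu_c .
\end{equation}

\medskip\noindent{\sl Step 3: Upper bounds.}
Consider the symmetric matrix
$$M_{cc'}\;=\;\ip{z_c}{z_{c'}}-D_c\cdot D_{c'} .$$
By (\ref{znorm}) and Proposition \ref{surface}(a), we have
$|M_{cc'}|\le2\mu_c\mu_{c'}$ for $c\ne c'$. Take $a,a'\in\mathcal A$ and restrict
Proposition \ref{trace} to $H_h$. Using (\ref{puiseux}) and (\ref{restricted}) for
the left side, we find
$$\sum_{c,c'}M_{cc'}\,\eta_c(a)\,\eta_{c'}(a')\,\dlog\ell_c\wedge\dlog\ell_{c'}\;=\;0 .$$
Let $F$ be a pencil of the forms $\ell_c$ on $H_h$, and let $c\in F$. Take the
residue along $\ell_c=0$, and then along the common zero set of $F$. This yields
$$\sum_{c'\in F}M_{cc'}\,\eta_c\wedge\eta_{c'}\;=\;0 .$$
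The vectors $\eta_c$ with $c\in F$ lie in a plane, so Proposition \ref{stress}
applies to each $F$. Every pair of classes lies in exactly one $F$. Summing and
using (\ref{iso}), we get
\begin{equation}\label{off}
\sum_{c\ne c'}|M_{cc'}|\;\le\;26\Bigl(t-\sum_c\mu_c^2\Bigr).
\end{equation}
The function (\ref{restricted}) has degree zero, and the divisor
$\sum_c\eta_c(a)D_c$ is principal. Hence $\sum_{c'}M_{cc'}\eta_{c'}=0$ for every
$c$. It follows that $\sum_c|M_{cc}|$ is also bounded by the right side of
(\ref{off}).

We draw two conclusions. First, expanding $D_c\cdot D_c$ and using
$|D_i\cdot D_j|\le1$ for $i\ne j$ gives
$\sum_{i\in c}\kappa_i(w'_i)^2\le\mu_c^2-D_c\cdot D_c\le\mu_c^2+M_{cc}$. Therefore
\begin{equation}\label{energy}
\sum_c\sum_{i\in c}\kappa_i(w'_i)^2\;\le\;26\,t .
\end{equation}
Second, put $g_c=z_c/\|z_c\|$, with $g_c=0$ if $z_c=0$. The symmetric matrix
$G=\sum_cz_c\otimes g_c$ has trace $\sum\|z_c\|$ and rank at most $k-1$. Since
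$(D_c\cdot D_{c'})$ is negative semidefinite,
$${\rm tr}(G^2)=\sum_{c,c'}\ip{z_c}{z_{c'}}\ip{g_c}{g_{c'}}
\;\le\;\sum_{c,c'}M_{cc'}\ip{g_c}{g_{c'}}\;\le\;52\,t .$$
Consequently
\begin{equation}\label{small}
\sum_c\|z_c\|\;\le\;\sqrt{52(k-1)t}\;\le\;\frac t4+52(k-1).
\end{equation}

\medskip\noindent{\sl Step 4: The lower bound for $\sum\|z_c\|$.}
For a class $c=P\setminus\{h\}$, let $i=i(c)$ be its largest index. The triangle
inequality in (\ref{znorm}) gives
\begin{equation}\label{triangle}
\mu_c\;\le\;\|z_c\|+w'_i\,(1-\|\varphi_{i,P}\|)+2\sum_{j\in c\setminus i}w_j .
\end{equation}
From $w_i'\le w_i$ and the inequality of arithmetic and geometric means,
$$w'_i\;\le\;\min(w_i,\,26/\kappa_i)+\kappa_i(w'_i)^2/104 .$$
So, by (\ref{energy}), the middle terms in (\ref{triangle}) sum to at most
$\Lambda_1+t/4$.

Suppose that $j\in c\setminus i$ is not shadowed in $P$. Then
$\ip{\theta_i}{\theta_j}^2<1/4$. There is at most one such $j$ in $c$, since two of
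them together with $i$ would violate the bound for three vectors in a plane. That
bound, applied to $h,i,j$, also gives
$$w_j\;\le\;2w_i\ip{\theta_i}{\theta_h}^2+2w_j\ip{\theta_j}{\theta_h}^2 .$$
By isotropy, these unshadowed indices have total weight at most $2$ over all
classes. The shadowed ones have total weight at most $\Lambda_2$.

Now sum (\ref{triangle}) over all classes, and use (\ref{iso}), (\ref{small}) and
(\ref{choice}):
$$t\;\le\;\frac t2+52(k-1)+\Lambda_1+2\Lambda_2+4\;\le\;\frac t2+52(k-1)+106 .$$
This is (\ref{goal}), and the induction is complete.
\end{proof}

\section{Models of Large Rank and Consequences}

Linear growth of the ML rank already occurs for a familiar statistical model.

\begin{ex}
Mix two fixed generic distributions on $m\ge3$ states, with an unknown mixing
parameter $s$. Each $p_i$ is a multiple of $s-s_i$, where the $s_i$ are distinct.
The likelihood equation $\sum u_i/(s-s_i)=0$ has degree $d=m-1$. As $u_i$ tends to
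zero, exactly one solution tends to $s_i$. So every hyperplane $u_i=0$ is split,
and the ML rank is $d+1$. \qed
\end{ex}

The next family has larger rank. It is modeled on the saddle point equations of
balanced very-well-poised hypergeometric integrals, whose elliptic versions are
studied in \cite{Rai}. Let $d\ge2$ and $n=2d+4$. Take data $u_1,\ldots,u_{n-1}$, put
$u_n=-(u_1+\cdots+u_{n-1})$, and define $R$ by
$$\prod_{j=1}^n(u_j+s)-\prod_{j=1}^n(u_j-s)\;=\;2s\,R(s^2).$$
In terms of elementary symmetric functions,
$R(T)=e_3T^d+e_5T^{d-1}+\cdots+e_{n-1}$.

\begin{prop}\label{lower}
The functions $p_j=(u_j^2-T)/(u_n^2-T)$, for $j=1,\ldots,n-1$ and $R(T)=0$,
parametrize an irreducible variety of ML degree $d$ and ML rank $2d+3$.
\end{prop}

\begin{proof}
We first show that $R$ is irreducible over $\cc(u)$. It is irreducible over
$\cc(e_2,\ldots,e_n)$, and it does not involve $e_n$. The discriminant of
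$\prod(z-u_j)$ has odd degree $n-1$ in $e_n$, so it is not a square in the splitting
field of $R$. Every proper normal subgroup of $S_n$ lies in $A_n$. Hence that
splitting field meets $\cc(u)$ only in $\cc(e_2,\ldots,e_n)$, and $R$ stays
irreducible.

With $T=s^2$ we have
$$\sum_{j<n}u_j\dlog p_j=\sum_{j=1}^nu_j\dlog(u_j^2-s^2)
=2\sum_{j=1}^ndu_j-s\dlog\prod_{j=1}^n\frac{u_j+s}{u_j-s}=0 .$$
Since $T$ is a rational function of $p_1$ and $u$, Proposition \ref{recog} shows that
the ML degree is $d$.

Suppose that $f=\prod_{j=1}^n(u_j^2-T)^{a_j}$ lies in $\cc(u)$. On the hyperplane
$u_1+u_2=0$, the polynomial $R$ becomes $(T-u_1^2)R_1(T)$, where $R_1$ has degree
$d-1\ge1$ and involves only $u_3,\ldots,u_n$. Moreover,
$R(u_j^2)=\prod_{i\ne j}(u_i+u_j)$ has order one along this hyperplane for $j=1,2$,
and order zero otherwise. Thus one conjugate of $f$ has order $a_1+a_2$, and the
others have order zero. This forces $a_1+a_2=0$. The same holds for every pair of
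indices, so $a=0$. The ML rank is therefore $n-1$.
\end{proof}

Theorem \ref{main} now follows from Algorithm \ref{algo}, Theorem \ref{bound},
Remark \ref{minimal} and Proposition \ref{lower}. We record what it means for
solving the likelihood equations.

\begin{cor}
Let $X$ be irreducible of ML degree $d\ge1$, and let $B$ be the matrix from
Algorithm \ref{algo}, which has $r\le317(d-1)$ rows.
\begin{itemize}
\item[\rm(a)] There are $r$ coordinates of the generic critical point such that each
other coordinate is a constant times a product of rational powers of these and of
linear forms in $u$.
\item[\rm(b)] For generic real $u$, the differences between the values of
$\sum u_i\log|p_i|$ at the $d$ critical points depend only on $Bu$.
\item[\rm(c)] Every component of the branch divisor of $Y\to\pp^{m-1}$ is either a
hyperplane or is defined by a polynomial in $Bu$.
\end{itemize}
\end{cor}

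\begin{proof}
For (a), choose $r$ independent columns of $B$ and eliminate $q$ from (\ref{core}).
For (b), equation (\ref{core}) gives
$\sum_iu_i\log|p_i/p'_i|=\frac1d\sum_j(Bu)_j\log|q_j/q'_j|$. For (c), the extension
generated by $q$ is pulled back under $B$. The field $L$ is obtained from it by
adjoining $d$-th roots of functions whose zeros and poles lie over hyperplanes.
\end{proof}

When the Horn factor is constant, the theorem bounds the ambient dimension.

\begin{cor}
Let $X\subset(\cc^*)^m$ be irreducible of ML degree $d\ge1$. Suppose that $X$ is
invariant under $p\mapsto p^{-1}$ and lies in no coset of a proper subtorus. Then
$d\ge1+m/317$.
\end{cor}

\begin{proof}
Inversion permutes the critical points, so $N_{L/K}(p_i)=\pm1$. If $p^a\in K$ then
$p^{da}=\pm1$ on $X$, which forces $a=0$. Hence the ML rank is $m$.
\end{proof}

We have not tried to optimize the constant $317$, and the exact maximum of the ML
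rank remains open. For $d=2$, the $28$ forms $u_i+u_j$ in Proposition \ref{lower}
are, up to sign, the weights of the $56$-dimensional representation of $E_7$.

\begin{pr}
Is the largest ML rank of a variety of ML degree $d\ge2$ equal to $2d+3$?
\end{pr}

\begin{pr}
Classify the cores of ML degree two.
\end{pr}

\end{document}
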